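# A Short Proof of the Parameter Estimation Rates for Top-K Sparse Softmax Gating Mixture of Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Nguyen, Akbarian, Yan and Ho (2024) bounds a Voronoi loss by the Hellinger distance in the top-K sparse softmax gating Gaussian mixture of experts, and deduces parameter rates for the maximum likelihood estimator. As printed, that theorem is false, because the gating parameters are not identifiable. We prove it with the same loss, exponents and rate under explicit identifiability conditions, and we show that these conditions cannot be dropped. One short argument covers both the exact-specified and the over-specified settings. A counting argument determines the fitted router, and characteristic functions reduce the rest to the equivalence of two norms on a space of polynomials. We also give an elementary proof of the density estimation rate.

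## 1 Introduction

A mixture of experts (MoE) combines several regression models through input-dependent weights (Jacobs et al., 1991). Its top-K version evaluates only $K$ experts at each input (Shazeer et al., 2017). Nguyen, Akbarian, Yan and Ho (2024), henceforth NAYH, state convergence rates for the maximum likelihood estimator (MLE) in the Gaussian case. Their main result is their Theorem 4, whose exact-specified counterpart is their Theorem 2. We number our four theorems to match theirs.

Their analysis builds on the polynomial systems of Ho and Nguyen (2016), the Voronoi losses of Manole and Ho (2022), and the study of dense softmax gates by Nguyen, Nguyen and Ho (2023). Since then, Zhang and Zhang (2026) have determined the order of the polynomial system and shown that replicating experts refutes the over-specified bound for dense gates. Nguyen, Le, Rinaldo and Ho (2026) obtain density rates and regional bounds on expert functions under top-K routing, when the variance and the number of experts are known. For the top-K Voronoi bound itself, we know of no argument other than that of NAYH.

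**Problem setup.** A mixing measure $G$ is treated as a list of $k'$ atoms $(\beta_{0i},\beta_{1i},\eta_i)\in\Omega$, where $\eta_i=(a_i,b_i,\sigma_i)$. Its *router* $T_G(x)$ is the set of indices of the $\overline K$ largest scores $\beta_{1i}^\top x$, with ties broken by index. Its conditional density is

$$
g_G(y|x)=\sum_{i\in T_G(x)}\frac{e^{\beta_{0i}+\beta_{1i}^\top x}}{\sum_{l\in T_G(x)}e^{\beta_{0l}+\beta_{1l}^\top x}}\;f(y\,|\,a_i^\top x+b_i,\sigma_i),\tag{1}
$$

where $f(\cdot|\mu,\sigma)$ is the Gaussian density with mean $\mu$ and variance $\sigma$.

The true density $g_*$ has the same form, with a list $G_*$ of $k_*$ atoms of which $K$ are selected. We write $S(x)$ for its router and $\pi_j(x)$ for its gating weights, so that $\pi_j(x)>0$ exactly when $j\in S(x)$.

Given $n\ge2$ i.i.d. observations $(X_i,Y_i)$, the MLE $\widehat G_n$ is a measurable maximizer of $\prod_i g_G(Y_i|X_i)$ over a fitted class. The *exact-specified* class $\mathcal E_{k_*}(\Omega)$ has $k'=k_*$ and $\overline K=K$. The *over-specified* class $\mathcal O_k(\Omega)$ has $\overline K\le k'\le k$.

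**Universal assumptions.** The first three assumptions come from NAYH. We do not need their (U.4), which asks for a nonzero true slope.

- **(U.1)** The set $\Omega\subset\mathbb R\times\mathbb R^d\times\mathbb R^d\times\mathbb R\times(0,\infty)$ is compact. The input $X$ has a Lebesgue density on a bounded set $\mathcal X$. (NAYH invoke a continuous input distribution in their proofs.)
- **(U.2)** $\beta^*_{0k_*}=0$ and $\beta^*_{1k_*}=0$.
- **(U.3)** The triples $\eta_1^*,\dots,\eta_{k_*}^*$ are distinct.

An expert that is never selected cannot be estimated, so we add:

- **(U.5)** $\mathbb P(j\in S(X))>0$ for every $j$.

Let $\Gamma$ be the graph on $\{1,\dots,k_*\}$ that joins $j$ and $l$ when $\mathbb P(j,l\in S(X))>0$.

**Challenge discussion.** Two obstacles have to be addressed.

1. The density sees only ratios of the weights of experts that are selected together. This makes the printed theorems false (Propositions 1 and 2).
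2. The routing regions move with the parameters. NAYH rely on their Lemmas 1 and 2, which assert that small perturbations leave these regions unchanged. This fails when $X$ is uniform on the unit disc, $K=1$, and the slopes are $(1,0)$ and $(0,0)$. Changing the first slope to $(1,\varepsilon)$ rotates the boundary for every $\varepsilon\ne0$.

**Contributions.** The resulting rates appear in Table 1.

**1. Exact-specified settings.** The bound of NAYH holds on the whole fitted class, up to a common translation of the gates, when $\Gamma$ is connected. For true atoms in the interior of $\Omega$, connectivity is also necessary.

**2. Over-specified settings.** Their bound holds under their condition on $\overline K$, once the fitted gates are normalized on one Voronoi cell in each component of $\Gamma$.

*Table 1. Rates up to logarithmic factors, under the conditions of Theorems 2 and 4.*

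| Atoms fitted to expert $j$ | $g_*$ | $e^{\beta^*_{0j}}$ | $\beta^*_{1j},\,b^*_j$ | $a^*_j,\,\sigma^*_j$ |
|---|---|---|---|---|
| one | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $m\ge2$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/(2\bar r(m))}$ | $n^{-1/\bar r(m)}$ |

**High-level proof ideas.** We encode each Voronoi cell by one generating function. After clearing the softmax denominator, a device taken from Nguyen, Nguyen and Ho (2023), the difference of characteristic functions is the image of these generating functions under a *fixed linear operator*.

One lemma computes the kernel of that operator. It gives both identifiability and, by equivalence of norms, the quantitative bound. This replaces the multi-index expansions, the differential identities, the limits of normalized coefficients and the separate identifiability proof in NAYH.

We never compare routing boundaries. Near the truth, the router must choose $\overline K$ atoms from at most $\overline K$ suitable ones, so its choice is forced.

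**Organization.** Sections 2 and 3 state the results, and Sections 4 and 5 discuss them. Appendices A and B contain the proofs, with the main argument in B.2. Appendix C contains the counterexamples.

**Notations.** Put $h^2(p,q)=1-\int\sqrt{pq}$, so that $\|p-q\|_1\le2\sqrt2\,h(p,q)$, and

$$H(G)=\mathbb E_X\big[h(g_G(\cdot|X),g_*(\cdot|X))\big].$$

Constants, including those in $\lesssim$ and $\asymp$, depend only on $G_*,\Omega,K,\overline K,k$ and the law of $X$. For a polynomial or a tuple of polynomials, $\|\cdot\|$ is the Euclidean norm of the coefficients.

## 2 Exact-specified Settings

Here $\widehat G_n$ is the MLE over $\mathcal E_{k_*}(\Omega)$. The density rate needs no identifiability condition.

**Theorem 1 (Density estimation rate).** *There is a constant $C$ such that* $\mathbb P\big(H(\widehat G_n)>C\sqrt{\log n/n}\big)\le1/n$.

**Voronoi metric.** Place atom $i$ in the cell $\mathcal C_j$ for which $\eta_j^*$ is nearest to $\eta_i$, breaking ties by index. For $i\in\mathcal C_j$, write $\Delta\beta_{1i}=\beta_{1i}-\beta^*_{1j}$, and define $\Delta a_i,\Delta b_i,\Delta\sigma_i$ in the same way. Set

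$$
d_j=\Big|\sum_{i\in\mathcal C_j}e^{\beta_{0i}}-e^{\beta_{0j}^*}\Big|+\sum_{i\in\mathcal C_j}e^{\beta_{0i}}\Big[\|\Delta\beta_{1i}\|+\|\Delta a_i\|+|\Delta b_i|+|\Delta\sigma_i|\Big],\tag{2}
$$

and $\mathcal D_1(G,G_*)=\max_{|J|=K}\sum_{j\in J}d_j$.

NAYH also include $\beta_{1i}$ in the distance that defines the cells. This gives an equivalent loss, both here and in Section 3. Indeed, the weights $e^{\beta_{0i}}$ are bounded below, so when either loss is small, every atom is near a true atom and the two kinds of cells agree. Two bounded losses that agree whenever either is small are comparable.

Let $G^\tau$ be the list obtained by adding the same vector $\tau\in\mathbb R^{1+d}$ to every $(\beta_{0i},\beta_{1i})$. This preserves the router, the density and our cells.

**Proposition 1.** *Suppose that the atoms of $G_*$ lie in the interior of $\Omega$.*

*(a) Some $G\in\mathcal E_{k_*}(\Omega)$ satisfies $H(G)=0<\mathcal D_1(G,G_*)$.*

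*(b) If $\Gamma$ is disconnected, as it is whenever $K=1<k_*$, then some $G\in\mathcal E_{k_*}(\Omega)$ with the same last atom as $G_*$ satisfies $H(G)=0<\inf_\tau\mathcal D_1(G^\tau,G_*)$.*

Appendix C gives the examples. The next theorem shows that there is no other obstruction.

**Theorem 2 (Parameter estimation rate).**

*(a) If $\Gamma$ is connected, then every $G\in\mathcal E_{k_*}(\Omega)$ satisfies*

$$H(G)\gtrsim\inf_\tau\mathcal D_1(G^\tau,G_*).$$

*One may take $\tau=0$ if the atoms in $\mathcal C_{k_*}$ have $\beta_{0i}=0$ and $\beta_{1i}=0$, as in (U.2).*

*(b) If $K=1$, then every $G\in\mathcal E_{k_*}(\Omega)$ satisfies $H(G)\gtrsim\max_j\min_i\|\eta_i-\eta_j^*\|$.*

*In either case, the right-hand side at $G=\widehat G_n$ is at most $C\sqrt{\log n/n}$ with probability at least $1-1/n$.*

Appendix A deduces Theorems 1 and 2 from the results of the next section.

## 3 Over-specified Settings

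We now allow any $k\ge k_*$. Let $\widehat G_n$ be the MLE over $\mathcal O_k(\Omega)$ or over a subset of it. We call the fitted class *realizable* if it contains a list with $H(G)=0$. When $\overline K\ne K$, this has to be assumed.

**Theorem 3 (Density estimation rate).** *If the fitted class is realizable, then* $\mathbb P\big(H(\widehat G_n)>C\sqrt{\log n/n}\big)\le1/n$.

The proof is given in Appendix B.1.

**Voronoi metric.** For $m\ge2$, let $\bar r(m)$ be the least $r$ for which

$$
\sum_{i=1}^m z_{5i}^2\exp\big(z_{1i}^\top x+t\,z_{2i}^\top x+tz_{3i}+t^2z_{4i}\big)=\sum_{i=1}^m z_{5i}^2+O\big(\|(x,t)\|^{r+1}\big)\tag{3}
$$

has no real solution with all $z_{5i}\neq0$ and some $z_{3i}\ne0$. Comparing Taylor coefficients at the origin gives the polynomial system of NAYH, with the index set used in their proofs. (Their main text omits a factor 2 in that set.)

Zhang and Zhang (2026) proved that $\bar r(m)=2m$. Our argument uses only the definition and the bound $\bar r(m)\ge4$. That bound follows from $e^{-t^2/2}\cosh t=1+O(t^4)$, after splitting one of the two weights if $m>2$.

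The loss $\mathcal D_2$ of NAYH is defined like $\mathcal D_1$, with one change. For a cell with $m\ge2$ atoms and $r=\bar r(m)$, the bracket in (2) becomes

$$\|\Delta\beta_{1i}\|^{r}+\|\Delta a_i\|^{r/2}+|\Delta b_i|^{r}+|\Delta\sigma_i|^{r/2}.$$

From now on, $d_j$ denotes this modified quantity. With extra atoms, translation is no longer the only symmetry.

**Proposition 2 (after Zhang and Zhang, 2026).** *Suppose that the atoms of $G_*$ lie in the interior of $\Omega$, that $K=k_*$, and that $\overline K=k=2k_*$. Then some $G\in\mathcal O_k(\Omega)$ with the same last atom as $G_*$ satisfies $H(G)=0<\inf_\tau\mathcal D_2(G^\tau,G_*)$.*

The normalization must therefore be imposed on a whole cell. We call $\mathcal C_j$ *anchored* if

$$\beta_{1i}=\beta_{1j}^*\ \text{ for all } i\in\mathcal C_j\qquad\text{and}\qquad\sum_{i\in\mathcal C_j}e^{\beta_{0i}}=e^{\beta_{0j}^*}.$$

For $j=k_*$, this says that the fitted copies of the reference expert have slope zero and total weight one, which is the fitted counterpart of (U.2).

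We call $G$ *admissible* if it has an empty cell, or if it satisfies both of the following conditions.

- **(A.1)** $\sum_{j\in S(X)}|\mathcal C_j|\le\overline K$ almost surely.
- **(A.2)** Each connected component of $\Gamma$ contains an index whose cell is anchored.

Condition (A.1) follows from the standing assumption of NAYH that $\max_{|J|=K}\sum_{j\in J}|\mathcal C_j|\le\overline K$. Condition (A.2) is our addition, and Propositions 1 and 2 show that it cannot be dropped.

**Theorem 4 (Parameter estimation rate).** *Every admissible $G\in\mathcal O_k(\Omega)$ satisfies*

$$H(G)\gtrsim\mathcal D_2(G,G_*).\tag{4}$$

*This remains true, uniformly, if $T_G$ in (1) is replaced by any measurable rule that selects $\overline K$ atoms. Consequently, for a realizable fitted class,*

$$\mathbb P\Big(\widehat G_n\text{ is admissible and }\mathcal D_2(\widehat G_n,G_*)>C\sqrt{\log n/n}\Big)\le1/n.$$

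The proof is given in Appendix B.2. Two consequences, proved in Appendix B.3, make no reference to (A.2).

**Corollary 1.** *Let $\Gamma$ be connected.*

*(a) If $k<2k_*$ and $\overline K\ge K+k-k_*$, then $H(G)\gtrsim\inf_\tau\mathcal D_2(G^\tau,G_*)$ on all of $\mathcal O_k(\Omega)$.*

*(b) Suppose that $\beta_{1j}^*\ne0$ for $j<k_*$. Let $\mathcal G\subseteq\mathcal O_k(\Omega)$ be any class of lists that satisfy (A.1) and whose last atom has zero gating parameters. Then (4) holds on $\mathcal G$ if and only if $H(G_n)\to0$ implies $\mathcal D_2(G_n,G_*)\to0$ for all sequences in $\mathcal G$.*

Part (b) uses the normalization that NAYH impose on fitted lists in their Appendix C. On such classes, their inequality holds as printed unless even qualitative identifiability fails.

For an instance of part (a), take $X$ uniform on $[-1,1]$, true slopes $1,-1,0$, and $(K,\overline K,k)=(2,3,4)$. Splitting the third atom into two halves reproduces $g_*$, so Theorem 3 also applies whenever $\Omega$ contains those halves.

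## 4 Practical Implications

**1. Gates are learned through joint selection.** The biases of two experts can be compared only along a path in $\Gamma$. With $K=1$ and $k_*$ known, the experts are estimated at the parametric rate, but the biases cannot be estimated.

**2. The inverse bound does not depend on the router.** Inequality (4) holds for any selection rule. The form of the rule matters only in Theorem 3, through the number of selection patterns that it can produce on a sample.

## 5 Conclusion and Future Directions

Once the symmetries of the gate are removed, the rates stated by NAYH follow from the injectivity of one linear operator. We have not treated over-specified fits in which no cell can be anchored. Proposition 2 shows that these require a different loss or further assumptions. Movement of the routing boundaries, which our proof ignores, may supply the missing information when $d\ge2$.

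## Appendix A. Proofs under the Exact-specified Settings

Theorem 1 is Theorem 3 for the class $\mathcal E_{k_*}(\Omega)$, which contains $G_*$.

For Theorem 2, note that a list in this class either has an empty cell or has only singleton cells. In the first case, $\mathcal D_2\gtrsim1$, so Theorem 4 gives $H(G)\gtrsim1$ and both inequalities hold. In the second case, $\mathcal D_1=\mathcal D_2$ and (A.1) holds.

For (a), translate $G$ so that $\mathcal C_{k_*}$ is anchored. For (b), keep the router $T_G$ but replace all gating parameters by the true ones. This preserves the density because $K=1$, and it anchors every cell. In both cases the new list is admissible and its atoms lie in a fixed compact set, so Theorem 4 applies. The probability bound follows from Theorem 1. ∎

## Appendix B. Proofs under the Over-specified Settings

### B.1 Proof of Theorem 3

We combine the standard square-root likelihood bound (see Zhang, 2006) with the second sample of Vapnik and Chervonenkis (1971). Selection patterns were counted for sparse MoE by Zhao et al. (2024) and Ghosh et al. (2026).

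**Step 1: Rounding.** Given $G$, keep its router and round the parameters in (1) to multiples of $1/n$. Move each coordinate by at most $2/n$, and increase each variance by at least $1/n$. Call the resulting density $\tilde g_G$.

For $\tilde\sigma>\sigma$, completing the square gives

$$\frac{f(y|\mu,\sigma)}{f(y|\tilde\mu,\tilde\sigma)}\le\sqrt{\frac{\tilde\sigma}{\sigma}}\,\exp\frac{(\mu-\tilde\mu)^2}{2(\tilde\sigma-\sigma)}.$$

The softmax weights change by factors $e^{O(1/n)}$. Hence $g_G\le e^{C/n}\tilde g_G$ on $\mathcal X\times\mathbb R$, which also gives $h^2(g_G(\cdot|x),\tilde g_G(\cdot|x))\le C/n$.

On any $2n$ inputs, the family $\mathcal F=\{\tilde g_G:G\in\mathcal O_k(\Omega)\}$ has at most $N=n^{O(1)}$ distinct restrictions. Indeed, there are polynomially many rounded lists, and the router is determined by at most $k^2$ half-spaces $\{x:v^\top x\ge0\}$. Such half-spaces cut at most $(2n+1)^d$ subsets from $2n$ points (Sauer, 1972).

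**Step 2: A second sample.** For $g\in\mathcal F$, put

$$u_g(x)=h^2(g(\cdot|x),g_*(\cdot|x)),\qquad \Lambda_g=\prod_{i=1}^n\frac{g(Y_i|X_i)}{g_*(Y_i|X_i)}.$$

Let $X_1',\dots,X_n'$ be fresh independent inputs, and set $W_g=\Lambda_g^{1/2}\prod_i(1+u_g(X_i'))$.

Condition on the unordered pairs $\{X_i,X_i'\}$. There are then at most $N$ distinct variables $W_g$, and each is a product of $n$ independent factors. If $u,u'$ are the values of $u_g$ on the $i$th pair, the $i$th factor has mean

$$\tfrac12(1-u)(1+u')+\tfrac12(1-u')(1+u)=1-uu'\le1.$$

Thus $\mathbb E\sup_gW_g\le N$. (The family is Borel-parametrized, so these suprema are measurable after completion.) Integrating out the second sample gives

$$\mathbb E\sup_{g\in\mathcal F}\Lambda_g^{1/2}\big(1+\mathbb E_Xu_g(X)\big)^n\le N.$$

By Markov's inequality, this supremum is at most $nN$ with probability at least $1-1/n$. For $g=\tilde g_{\widehat G_n}$, realizability and Step 1 give $\Lambda_g\ge e^{-C}$. Since $1+u\ge e^{u/2}$ on $[0,1]$, we obtain $\mathbb E_Xu_g(X)\lesssim\log n/n$ on that event. Finally,

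$$H(\widehat G_n)\le\sqrt{\mathbb E_Xu_g(X)}+\sqrt{C/n}\lesssim\sqrt{\log n/n}.\qquad∎$$

### B.2 Proof of Theorem 4

**A linear identity.** For $i\in\mathcal C_j$, define a weight, a linear form and a quadratic form in $(x,t)$ by

$$p_i=e^{\beta_{0i}-\beta_{0j}^*},\qquad L_i=\Delta\beta_{1i}^\top x+t\,\Delta b_i,\qquad Q_i=t\,\Delta a_i^\top x+\tfrac12t^2\Delta\sigma_i.$$

The generating function of the cell is

$$F_j(x,t)=\sum_{i\in\mathcal C_j}p_i\,e^{L_i+Q_i}.$$

The cell is anchored if and only if $F_j(\cdot,0)\equiv1$, as one sees from the value and the Laplacian at $x=0$.

Let $M_j(x,t)=\exp\big(t(a_j^{*\top}x+b_j^*)+\tfrac12t^2\sigma_j^*\big)$. For a tuple of functions $U=(U_1,\dots,U_{k_*})$, define

$$\Psi U(x,t)=\sum_j\pi_j(x)M_j(x,t)\Big[U_j(x,t)-\sum_l\pi_l(x)U_l(x,0)\Big].$$

This linear operator does not depend on $G$, and it annihilates $\mathbf 1=(1,\dots,1)$.

Call $x$ *matched* if the fitted router selects exactly $\bigcup_{j\in S(x)}\mathcal C_j$ at $x$. For a matched $x$, formula (1) gives

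$$\int e^{ty}g_G(y|x)\,dy=\frac{\sum_j\pi_j(x)M_j(x,t)F_j(x,t)}{R(x)},\qquad R(x)=\sum_l\pi_l(x)F_l(x,0).$$

The same transform of $g_*$ is $\sum_j\pi_jM_j$. Therefore

$$\Psi(F-\mathbf 1)(x,t)=R(x)\int e^{ty}\,(g_G-g_*)(y|x)\,dy\qquad(x\text{ matched},\ t\in\mathbb C).\tag{5}$$

We use this identity on $Z=\mathcal X\times\{\mathrm is:0\le s\le1\}$. There its right-hand side is $O\big(h(g_G(\cdot|x),g_*(\cdot|x))\big)$, because $R$ is bounded and $|e^{ty}|=1$.

**Two lemmas.** We first recall a classical fact, which goes back to Teicher (1963) for constant coefficients.

> **(I)** If the real pairs $(\mu_j,\sigma_j)$ are distinct, the $q_j$ are polynomials, and $\sum_jq_j(t)e^{\mu_jt+\sigma_jt^2/2}$ vanishes on a segment of $\mathbb C$, then every $q_j$ is zero.

To see this, note that the sum is entire, so it vanishes on $\mathbb R$. If some $q_j\ne0$, choose among those indices the lexicographically largest $(\sigma_j,\mu_j)$. Dividing by its exponential shows that $q_j(t)\to0$ as $t\to+\infty$, which is impossible.

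**Lemma 1 (Kernel).** *Let $O$ be a set of indices that meets every component of $\Gamma$. Let each $U_j$ be a polynomial in $t$ whose coefficients are real-analytic in $x\in\mathbb R^d$, with $U_o(\cdot,0)\equiv0$ for $o\in O$. If, almost surely, $\Psi U(X,\mathrm is)=0$ for all $s\in[0,1]$, then $U=0$.*

*Proof.* By (U.3), the pairs $(a_j^{*\top}X+b_j^*,\sigma_j^*)$ are almost surely distinct. By (I), the bracket in $\Psi U(X,\cdot)$ then vanishes for each $j\in S(X)$. So, almost surely, $U_j(X,t)=U_l(X,0)$ for all $t$ and all $j,l\in S(X)$.

If $j$ and $l$ are adjacent, or if $j=l$ (by (U.5)), this equality holds on a set of inputs of positive Lebesgue measure. By analyticity it holds everywhere. Hence $U_o=0$ for $o\in O$, and the vanishing spreads along the edges of $\Gamma$. ∎

Let $r_*=\max\{2,\bar r(2),\dots,\bar r(k)\}$. The rescaling in the next proof follows Ho and Nguyen (2016). Zhang and Zhang (2026) use a similar restriction and sum of squares.

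**Lemma 2 (One cell).** *For each nonempty cell there is a real polynomial $P_j(x,t)$ of degree at most $r_*$ such that*

$$\|P_j\|\gtrsim d_j\qquad\text{and}\qquad\sup_Z|F_j-1-P_j|\lesssim d_j^{\,1+1/r_*}.$$

*If the cell is anchored, then $P_j(\cdot,0)\equiv0$.*

*Proof.* By compactness, $d_j$ is bounded and the $p_i$ lie in a fixed compact subinterval of $(0,\infty)$.

If $\mathcal C_j=\{i\}$, take $P_j=p_i(1+L_i+Q_i)-1$. Then $\|P_j\|\asymp d_j$, and the remainder is $O(d_j^2)$.

If $|\mathcal C_j|=m\ge2$, put $r=\bar r(m)$. Let $\Phi_s$ be the homogeneous part of degree $s$ in the Taylor series of $F_j$, and set

$$P_j=\Phi_0-1+\Phi_1+\dots+\Phi_r,\qquad\rho=\max_{i\in\mathcal C_j}\max\{\|L_i\|,\|Q_i\|^{1/2}\}.$$

Then $d_j\asymp|\Phi_0-1|+\rho^r$, and we may assume that $\rho>0$.

Write $F_j(x,t)=\tilde F(\rho x,\rho t)$, where $\tilde F$ is built from $p_i$, $\tilde L_i=L_i/\rho$ and $\tilde Q_i=Q_i/\rho^2$. These data lie in a fixed compact set on which $\max_i\max\{\|\tilde L_i\|,\|\tilde Q_i\|\}=1$. Hence the remainder is $O(\rho^{r+1})$, and $\Phi_s=\rho^s\tilde\Phi_s$.

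It suffices to show that $\tilde\Phi_1,\dots,\tilde\Phi_r$ never vanish together on this compact set. Then $\sum_{s=1}^r\|\tilde\Phi_s\|\gtrsim1$, and so $\sum_{s=1}^r\|\Phi_s\|\gtrsim\rho^r$, since $\rho$ is bounded.

Suppose that they all vanish. Restricting $\tilde F$ to the line through any $v\in\mathbb R^{d+1}$ gives a solution of (3) with

$$z_{1i}=z_{2i}=0,\qquad z_{3i}=\tilde L_i(v),\qquad z_{4i}=\tilde Q_i(v),\qquad z_{5i}^2=p_i.$$

By the definition of $\bar r(m)$, every $\tilde L_i(v)$ is zero, so every $\tilde L_i$ is zero. Since $r\ge4$, we now have $0=\tilde\Phi_4=\frac12\sum_ip_i\tilde Q_i^2$. Thus every $\tilde Q_i$ is zero too, which contradicts the normalization.

In both cases, the last claim is immediate from the definition of $P_j$. ∎

**Main proof.** Suppose that (4) fails. Then there are admissible lists $G_n$, with selection rules $T_n$, such that $D_n=\mathcal D_2(G_n,G_*)>0$ and $H(G_n)/D_n\to0$. Since $D_n$ is bounded, $H(G_n)\to0$. After passing to a subsequence, we may assume that:

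- the number of atoms, the cells, and the set $O$ of indices of anchored cells do not depend on $n$;
- the atoms converge to those of a list $G_\infty$;
- $h(g_{G_n}(\cdot|x),g_*(\cdot|x))\to0$ for almost every input $x$.

**Step 1: The router is forced.** Fix such an $x$ at which distinct triples among those of $G_\infty$ and $G_*$ give distinct Gaussians. This excludes only finitely many hyperplanes. Let $T$ be any value that $T_n(x)$ takes infinitely often.

Taking limits along those $n$ shows that $g_*(\cdot|x)$ is the mixture (1) formed from the atoms of $G_\infty$ indexed by $T$. All the weights of this mixture are positive, so (I) gives

$$\{\eta_i^\infty:i\in T\}=\{\eta_j^*:j\in S(x)\}.\tag{6}$$

An atom whose triple tends to $\eta_j^*$ belongs to $\mathcal C_j$. Hence $T\subseteq\bigcup_{j\in S(x)}\mathcal C_j$, and each of these cells is nonempty. As $x$ varies, (U.5) shows that no cell is empty, so (A.1) and (A.2) hold.

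Since $|T|=\overline K$, condition (A.1) forces $T=\bigcup_{j\in S(x)}\mathcal C_j$. Thus almost every $x$ is matched for all large $n$. By dominated convergence,

$$\varepsilon_n:=\mathbb P(X\text{ is not matched for }G_n)\to0.$$

**Step 2: The loss tends to zero.** By Step 1 and (U.5), every atom belongs to $T$ for some $x$. So (6) gives $\eta_i^\infty=\eta_j^*$ for all $i\in\mathcal C_j$, and the generating functions $F_j^\infty$ of $G_\infty$ do not depend on $t$.

With the rule $x\mapsto\bigcup_{j\in S(x)}\mathcal C_j$, the list $G_\infty$ has density $g_*$. Identity (5) therefore gives $\Psi(F^\infty-\mathbf 1)(X,\cdot)=0$ almost surely. The cells indexed by $O$ remain anchored in the limit, so Lemma 1 yields $F^\infty=\mathbf 1$. Every cell of $G_\infty$ is thus anchored, and $D_n\to0$.

**Step 3: Equivalence of norms.** Consider the finite-dimensional space of tuples $U$ of real polynomials of degree at most $r_*$ with $U_o(\cdot,0)\equiv0$ for $o\in O$. By Lemma 1,

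$$\|U\|_\Psi=\mathbb E\int_0^1|\Psi U(X,\mathrm is)|\,ds$$

is a norm on this space, so $\|U\|_\Psi\asymp\|U\|$.

Let $P^n$ be the tuple that Lemma 2 assigns to $G_n$. It lies in this space and satisfies $\|P^n\|\gtrsim D_n>0$.

On $Z$ we have $|M_j|\le1$, and hence $|\Psi U|\le2\max_j\sup_Z|U_j|$ for any tuple $U$. At unmatched inputs, this gives $|\Psi P^n|\lesssim\|P^n\|$. At matched inputs, we replace $P^n$ by $F-\mathbf 1$ using Lemma 2, and then apply (5). Altogether,

$$\|P^n\|\lesssim\|P^n\|_\Psi\lesssim H(G_n)+D_n^{1+1/r_*}+\varepsilon_n\|P^n\|=o(\|P^n\|).$$

This contradiction proves (4). The probability bound follows from Theorem 3. ∎

### B.3 Proof of Corollary 1

(a) A list with an empty cell is admissible, so suppose that no cell is empty. Then any $K$ cells contain at most $k-(k_*-K)\le\overline K$ atoms, which gives (A.1). Since $k<2k_*$, some cell is a singleton, and a bounded translation anchors it. Now apply Theorem 4 on a compact set containing all such translates.

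(b) The stated condition is clearly necessary. For sufficiency, suppose first that $\mathcal D_2(G,G_*)\le\varepsilon$, where $\varepsilon>0$ is a small constant. The last atom has slope zero, so it lies in $\mathcal C_{k_*}$. Its weight is already one and all weights are bounded below, so it is alone in that cell. The cell is therefore anchored, and Theorem 4 applies.

On the rest of $\mathcal G$, the stated condition bounds $H$ away from zero, while $\mathcal D_2$ is bounded above. ∎

## Appendix C. Limits of Identifiability

*Proof of Proposition 1.* For (a), take $G=G_*^\tau$ with $\tau\neq0$ small.

For (b), choose a component of $\Gamma$ that does not contain $k_*$, and add a small $\varepsilon\ne0$ to $\beta^*_{0j}$ for every $j$ in it. The router ignores the biases, and $S(X)$ almost surely lies within one component. The density is therefore unchanged.

The new weight vector is not proportional to the true one, and a translation only rescales it. So the first terms in (2) keep $\mathcal D_1(G^\tau,G_*)$ bounded away from zero. ∎

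*Proof of Proposition 2.* Precede each true atom by a copy whose slope is shifted by the same small vector $u\ne0$. All atoms are selected, and the numerator and denominator of (1) are both multiplied by $1+e^{u^\top x}$. Hence $H(G)=0$.

After any translation, each cell consists of two atoms of equal weight whose slopes differ by $u$. If their total weight is below half the true weight, the first term of $d_j$ is bounded away from zero. Otherwise the slope term is, because one of the two slopes is at distance at least $\|u\|/2$ from $\beta_{1j}^*$. ∎
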